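# HOW FAR DOES AN AUDIT REACH? MOMENT REPORTS FOR GRPO UPDATES WITHIN A KL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of a verifier can retain moments of true correctness and reuse them to compare later policy updates. We ask how many moments it must retain to serve every update within KL divergence $K$ of the audited policy. For a policy on $d$ binary tokens with one logit per position, the answer is $(d/K)^{(1+o(1))K}$, whenever $K\to\infty$ and $K=o(d)$. The transition is sharp: for slowly growing $K$, the best report with $d^{K+z\sqrt{2K}}$ moments has minimax regret tending to the Gaussian tail $\Phi(-z)$. Below the threshold, two binary utilities whose reports agree to exponential precision can disagree almost completely about whether mean-centered or standardized GRPO is better. At fixed $K$, regret decreases in steps, at the integer powers of $d$. Low-degree correlations between correctness and tokens are asymptotically optimal among all linear reports for pairwise decisions. A reliability table with $e^{o(d)}$ cells is asymptotically no better than a single accuracy number. The lower bounds rest on a general result in $L^1$ approximation: on an orbit of the symmetry group of the cube, subspaces of dimension nearly $d^n$ do essentially no better than polynomials of degree $n-1$.

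## 1 INTRODUCTION

Reinforcement learning with verifiable rewards optimizes a verifier that may accept incorrect responses. Anonymous (2027) show that the verifier's reliability under the initial policy need not identify the better GRPO update. They give two remedies. For a menu known in advance, one retains a basis of the candidates' likelihood-ratio contrasts. For menus chosen later, one reuses a single correctness contrast and pays a drift error, which more precise block means cannot reduce.

The first remedy is exact but tied to one menu. The second covers a region but has an error floor. This leaves a question about the reports in between: *if an audit may retain any $q$ moments, how far can the policy move before they stop supporting decisions?* We answer it for the simplest sequence policy, optimizing over all linear reports.

First, we determine the required size. Each nat of KL multiplies the number of moments by roughly the dimension of the policy. We obtain the exact leading constant in the exponent and the limiting regret across the transition. The hard comparisons arise from the six GRPO configurations of Anonymous (2027), at equal KL and with binary utility.

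Second, we determine which moments to retain. At a fixed KL budget, low-degree token correlations are asymptotically optimal. Refining a reliability table does not help until it has exponentially many cells.

Third, we prove the approximation result behind both statements. An ambiguity left by low-degree moments can be moved, by a symmetry of the cube, to any other report of comparable size. The other report may use unbounded functions and exact arithmetic.

## 2 Related Work

*Audits and reuse.* The linear-report model, the paired probe, and the GRPO menu come from Anonymous (2027). Their exact criterion, applied to a KL ball in our model, asks for $2^d-1$ moments at every positive radius. Their approximate bounds evaluate a given partition. We optimize over reports and obtain matching bounds. We also use their device of reversing an update with prompts of two difficulties; see Bay & Yearick (2026) for related finite-group identities.

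*Optimality of polynomials.* Dachman-Soled et al. (2015) relate $L^1$ polynomial approximation to bounded functions with no low-degree Fourier coefficients. They deduce statistical-query lower bounds of the form $d^{\Omega(n)}$ at degree $n$, and Diakonikolas et al. (2021) give Gaussian analogues. We use the same dual objects. Those bounds allow adaptive queries but require bounded queries with a positive tolerance. Our moments are nonadaptive, exact and unrestricted, and we identify the exponent itself. In $L^2$, dimension lower bounds follow from orthogonality (Hsu et al., 2021), and random-feature and kernel methods show a polynomial staircase (Ghorbani et al., 2021).

*Rigidity in $L^1$.* Bounded utilities lead to $L^1$, where orthogonality is insufficient. The Walsh system can be approximated there by a subspace of much smaller dimension, a phenomenon originating with Alman & Williams (2017). Malykhin (2022) proves $L^1$ rigidity for independent functions, and $L^p$ rigidity for $p>1$ under moment conditions; see also Astashkin & Malykhin (2026). Independence alone cannot reach beyond dimension $d$ on our cube. Our use of hypercontractivity with exponent near one is related to those moment arguments and to logarithmic bounds on the Rademacher projection (Pisier, 1989).

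*Weighted polynomials and sampling.* Our hidden utilities use the restricted-range principle of Mhaskar & Saff (1984), adapted to binomial weights. Chatterjee & Diaconis (2018) show that importance sampling for one target needs about $e^{\mathrm{KL}}$ draws. Our threshold is a counterpart for worst-case moment reports, with the dimension replacing $e$ as the base.

## 3 Reusable Reports and Their Regret

A response consists of tokens $Y\in\Omega=\{-1,1\}^d$ and an independent auxiliary token $W$, uniform on $\{1,\dots,8\}$. On every prompt, $Y$ has law $P_\theta=L_\theta P_0$, where $P_0$ is uniform and

$$L_\theta(y)=\prod_{i=1}^d\frac{e^{\theta_iy_i}}{\cosh\theta_i},\qquad \Theta_K=\Big\{\theta:\ \mathrm{KL}(P_0\|P_\theta)=\sum_i\log\cosh\theta_i\le K\Big\}.\tag{1}$$

Utility is measured on a probe prompt whose verifier accepts when $W\le4$. An accepted response has unknown utility $U(Y)\in[0,1]$, and a rejected response has utility zero. Acceptance does not depend on $\theta$, so we measure value by correctness among accepted responses, $J_U(\theta)=\mathbb E_\theta U$. In particular, $J_U(0)$ is the verifier's initial precision.

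Inner products and norms refer to $P_0$. A report with $q$ moments is $M(U)=(\langle U,h_k\rangle)_{k\le q}$. Its information depends only on $\mathcal H=\mathrm{span}\{h_k\}$. A deterministic selector $\chi$ sees the report and a finite menu $\mathcal C$. Its best worst-case regret is

$$\mathcal R(\mathcal H,\mathcal C)=\inf_\chi\sup_{U}\Big[\max_{\theta\in\mathcal C}J_U(\theta)-J_U(\chi(M(U)))\Big].\tag{2}$$

A reusable report is fixed before the menu. Let $\mathcal R(\mathcal H,K)$ be the supremum of (2) over finite $\mathcal C\subset\Theta_K$, and let $\mathcal R_2(\mathcal H,K)$ be the supremum over pairs. Define

$$\mathcal R^*_d(q,K)=\inf_{\dim\mathcal H\le q}\mathcal R(\mathcal H,K),\qquad q_d(K,t)=\min\{q:\mathcal R_d^*(q,K)\le t\}.$$

By linear programming duality,

$$\operatorname{dist}(f,\mathcal H):=\min_{h\in\mathcal H}\|f-h\|_1=\max\{\langle u,f\rangle:\ |u|\le1,\ u\perp\mathcal H\}.\tag{3}$$

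We call a maximizer $u$ a *witness*.

**Lemma 1** (Regret as approximation). *For every report,*

$$\mathcal R(\mathcal H,\mathcal C)\le\max_{\theta\in\mathcal C}\operatorname{dist}(L_\theta,\mathcal H),\qquad \mathcal R(\mathcal H,\{\theta,\vartheta\})=\tfrac12\operatorname{dist}(L_\theta-L_\vartheta,\mathcal H).$$

Appendix A.1 gives the short argument, which is standard in optimal recovery. The natural report to try is $\mathcal P_j$, the space of polynomials of degree at most $j$. It records the correlation of correctness with every product of at most $j$ tokens. Thus $\mathcal P_0$ reports precision alone, and $\dim\mathcal P_j\le(ed/j)^j$ for $1\le j\le d$.

## 4 When a Report Stops Determining the Better Update

Write $\Phi$ for the standard normal distribution function. Logarithms are natural.

**Theorem 1** (Size of a reusable report). *Let $d\to\infty$ and $K\to\infty$.*

*(i) If $K=o(d)$, then for every fixed $t\in(0,1)$,*

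$$\log q_d(K,t)=(1+o(1))\,K\log(d/K).$$

*(ii) If $K=o\big((\log d/\log\log d)^2\big)$ and $\log q/\log d=K+(z+o(1))\sqrt{2K}$ for a fixed real $z$, then*

$$\mathcal R_d^*(q,K)\longrightarrow\Phi(-z).$$

Appendix D.1 proves both parts. The leading term does not depend on the tolerance: regret passes from nearly one to nearly zero at a single exponent. In the range of part (ii), $q$ moments remain useful for about $\log q/\log d$ nats.

The constant has a geometric explanation. Along a direction spread over many tokens, the standardized score is approximately normal. Moments of degree at most $j$ detect a bounded utility only up to about $\sqrt{2j}$ standard deviations. An update of KL $K$ moves the score by about $\sqrt{2K}$ standard deviations. The report fails when the second distance exceeds the first.

Theorem 1 permits arbitrary menus and fractional utilities. Its threshold also holds for GRPO menus and binary utilities. Let $\theta_{M,m}$ and $\theta_{S,m}$ be the expected mean-centered and standardized GRPO updates from $\theta=0$, with group size $m\in\{4,8,16\}$. There is no clipping or KL penalty, and each update is rescaled to have KL exactly $K$.

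**Theorem 2** (Realization by GRPO). *For each $d$ there is a fixed pool of $4d$ training prompts, with a fixed verifier, having the following property. Fix $\gamma\in(0,1)$, and let $K\to\infty$ with $K=o(d)$. For any reporting functions $|h_k|\le1$ with $\log q\le(1-\gamma)K\log(d/K)$, there are a mixture over the pool and binary utilities $U_\pm$ such that*

$$\|M(U_+)-M(U_-)\|_\infty\le2^{-(1-o(1))d},$$

*while for all three group sizes*

$$\big(J_U(\theta_{M,m}),\,J_U(\theta_{S,m}),\,J_U(0)\big)\longrightarrow\begin{cases}(1,0,0),&U=U_+,\\(0,1,0),&U=U_-.\end{cases}$$

Appendix D.2 contains the construction. The auditor may know the policy, the verifier and the whole pool; only the later prompt mixture is unknown. Every configuration, including base, has regret $1-o(1)$ in one world. Replacing $U_\pm$ by $1-U_\pm$ gives a second reading. The verifier then starts with precision $1-o(1)$. One normalization preserves that precision, the other drives it to $o(1)$, and the two reports remain exponentially close.

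Conversely, the upper bounds in Theorem 1 need each token correlation only to accuracy $o(1/q)$. The threshold therefore does not depend on exact arithmetic.

## 5 Which Information to Retain

The lower bounds must cover every subspace, including those spanned by sharply concentrated functions. Let $g$ be a uniformly random signed permutation of the coordinates, and write $f_g(y)=f(g^{-1}y)$. For $n\ge1$, put

$$\lambda=\log(d/n),\qquad Q(d,n)=\Big(\frac d{n\lambda^2}\Big)^n.\tag{4}$$

**Proposition 1** (Polynomials are optimal on an orbit). *Suppose $\lambda\ge15$ and $\dim\mathcal H\le Q(d,n)$. Every $f:\Omega\to\mathbb R$ depending on at most $d-4n$ coordinates satisfies*

$$\mathbb E_g\operatorname{dist}(f_g,\mathcal H)\ge\operatorname{dist}(f,\mathcal P_{n-1})-8\lambda^{-1/2}\|f\|_1.$$

Appendix C proves this. For fixed $n$, the space $\mathcal P_{n-1}$ has dimension of order $d^{n-1}$, whereas $Q(d,n)=d^{n-o(1)}$. Almost a full factor of $d$ in size therefore yields no asymptotic improvement. The next theorem applies this at a fixed, possibly small, KL budget.

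**Theorem 3** (Optimal reports at fixed KL). *Fix $K>0$ and $n\ge1$, and let $d\to\infty$.*

*(i) Uniformly over reports with $\dim\mathcal H\le Q(d,n)$,*

$$\mathcal R_2(\mathcal H,K)\ge\mathcal R_2(\mathcal P_{n-1},K)-o(1).$$

*(ii) If $\mathcal H$ reports the cell means of a partition with $e^{o(d)}$ cells, then*

$$\mathcal R_2(\mathcal H,K)\ge\mathcal R_2(\mathcal P_0,K)-o(1)\ge2\Phi(\sqrt{2K})-1-o(1).$$

*(iii) If $n\ge K$ and $\mathrm{Poi}_K(n)=e^{-K}K^n/n!$, then*

$$\sqrt{\mathrm{Poi}_K(n)/8}-o(1)\le\mathcal R_2(\mathcal P_{n-1},K)\le\mathcal R(\mathcal P_{n-1},K)\le\sqrt{e\sqrt n\,\mathrm{Poi}_K(n)}.$$

Appendix D.3 gives the proof. Part (i) locates the steps, and part (iii) determines their heights within a factor $O(n^{1/4})$. Part (ii) separates two ways of enlarging a report. Table 1 shows that $d+1$ token correlations can achieve what subexponentially many cell means cannot.

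Table 1: Limiting bounds from Theorem 3 at $K=0.01$, in percentage points of accepted correctness.

| Best report of the stated kind | Lower bound | Upper bound |
|---|---|---|
| Table with $e^{o(d)}$ cells | 11.2 | 16.5 |
| $d^s$ moments, $0<s<1$ | 11.2 | 16.5 |
| $d^s$ moments, $1<s<2$ | 0.24 | 1.38 |
| $d^s$ moments, $2<s<3$ | 0.014 | 0.089 |

These guarantees hold for every utility. If it suffices to succeed with high probability for each fixed utility, raw records are an alternative. Standard uniform convergence supplies a benchmark.

**Proposition 2** (Raw records). *Fix a binary $U$ and $t,\delta\in(0,1)$, and put $B=\exp\big(K+2\sqrt{K\log(4/t)}\big)$. There is a rule using*

$$N=O\big(Bt^{-2}[d\log(2B/t)+\log(1/\delta)]\big)$$

*labeled draws from $P_0$ that, with probability at least $1-\delta$, has regret at most $t$ on all finite menus in $\Theta_K$ simultaneously.*

Appendix D.4 derives this bound. For fixed $t,\delta$ and large $K$, it equals $de^{K+O(\sqrt K)}$. It is consistent with Theorem 1: each realized sample fails for some utility, but a given utility rarely defeats a random sample.

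## 6 Discussion

For small policy changes, the results favor low-degree correlations over finer reliability tables. For changes of several nats in high dimension, every linear summary valid for all utilities is much larger than a sample of raw records. In that regime an audit should keep its response–label pairs.

The sharp constants concern a uniform product policy, in which $d$ is both the response length and the parameter count. The lower bounds extend to any policy class containing this family with the same base. We claim no upper bound for neural policies. Utilities are worst-case, and structural assumptions could make small reports sufficient. Theorem 2 uses expected gradients and a mixture in which easy and hard prompts partly cancel. For randomized selectors, our two-world lower bounds lose a factor of two. The limits can be approached slowly, and we report no experiments.

## 7 Conclusion

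In the token model, a moment report that serves all updates within $K$ nats needs about $(d/K)^K$ entries. Low-degree correlations attain this size, and no other linear report improves the exponent. The obstruction already appears in the choice between two GRPO normalizations.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

# A What low-degree moments determine

This appendix proves the upper bounds. Appendix B constructs utilities that low-degree moments miss, Appendix C transfers them to arbitrary reports, and Appendix D assembles the theorems. Throughout, $c,C>0$ are absolute constants that may change between lines.

### A.1 Proof of Lemma 1

Two utilities with the same report differ by a function $u$ with $|u|\le1$ and $u\perp\mathcal H$. By (3), the values of $\langle U,f\rangle$ compatible with a report form an interval of length at most $\operatorname{dist}(f,\mathcal H)$.

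For a menu, estimate each $J_U(\theta)$ by the midpoint of its interval and choose the largest estimate. The regret is at most the sum of two half-lengths.

For a pair, take $f=L_\theta-L_\vartheta$ and choose by the sign of the midpoint. The regret is at most $\frac12\operatorname{dist}(f,\mathcal H)$. Conversely, let $u$ be a witness. The utilities $(1\pm u)/2$ have the same report, and their gaps are $\pm\frac12\operatorname{dist}(f,\mathcal H)$ because $\langle1,f\rangle=0$. □

### A.2 Approximating the likelihood ratio

**Lemma A.1.** *Let $\theta\in\Theta_K$, in any dimension.*

*(a) If $n\ge K$, then $\operatorname{dist}(L_\theta,\mathcal P_{n-1})^2\le e^{-K}(eK/n)^n$.*

*(b) Along any sequence with $K\to\infty$ and $(n-K)/\sqrt{2K}\to z\in\mathbb R$, we have $\limsup\operatorname{dist}(L_\theta,\mathcal P_{n-1})\le\Phi(-z)$.*

*Proof.* We may assume $\theta\ne0$.

*Step 1: the log-partition function.* Put $\Lambda(t)=\sum_i\log\cosh(t\theta_i)$. The product $\cosh x=\prod_{k\ge0}\big(1+x^2/(\pi^2(k+\frac12)^2)\big)$ gives summable numbers $c_\alpha\in[0,1)$ with

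$$\Lambda(t)-\Lambda(1)=\sum_\alpha\log\big(1+c_\alpha(t^2-1)\big)\le A(t^2-1),\qquad A:=\sum_\alpha c_\alpha,\tag{A.1}$$

for all real $t$. Differentiating the identity at $t=1$ and evaluating it at $t=0$ give

$$\mathbb E_\theta[\theta\cdot Y]=2A,\qquad A+\tfrac12\sum_\alpha c_\alpha^2\le\Lambda(1)\le K.\tag{A.2}$$

*Step 2: a maximum principle.* Let $u$ be a witness, and define the entire function

$$G(w)=e^{-\Lambda(1)}\,\mathbb E_0[u\,e^{w\theta\cdot Y}].$$

Then $G(1)=\operatorname{dist}(L_\theta,\mathcal P_{n-1})$. Since $u\perp\mathcal P_{n-1}$, $G$ vanishes to order at least $n$ at zero. By (A.1), $|G(w)|\le\exp\big(A((\operatorname{Re}w)^2-1)\big)$, and hence $|G(w)e^{-Aw^2/2}|\le e^{A|w|^2/2-A}$. The maximum principle for $w^{-n}G(w)e^{-Aw^2/2}$ yields

$$|G(w)|\le(|w|/R)^n\exp\big(\tfrac A2(\operatorname{Re}(w^2)+R^2-2)\big),\qquad|w|\le R.\tag{A.3}$$

Taking $w=1$ and $R^2=n/K$, and using $A\le K$, proves (a).

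*Step 3: the normal limit.* For (b), pass to a subsequence attaining the limit superior. Since $A\le K$, we may also assume $(n-A)/\sqrt{2n}\to z'\in[z,\infty]$. If $z'=\infty$, then (A.3) with $R^2=n/A$ gives $G(1)\le e^{-(n-A)^2/(4n)}\to0$.

Otherwise $A/n\to1$ and $K-A=O(\sqrt n)$. Under $P_\theta$, let $Z=(\theta\cdot Y-2A)/\sqrt{2n}$. For fixed real $\xi$ and $t=1+\xi/\sqrt{2n}$, (A.1) and (A.2) give

$$\log\mathbb E_\theta e^{\xi Z}=\Lambda(t)-\Lambda(1)-2A(t-1)=A(t-1)^2+O\big((t^2-1)^2(K-A)\big)\to\xi^2/2.$$

Thus $Z$ converges to $N(0,1)$, with each exponential moment bounded along the sequence. The signed measures $\nu(\cdot)=\mathbb E_\theta[u\mathbf 1\{Z\in\cdot\}]$ are dominated by the laws of $Z$. A further subsequence converges weakly to some $\nu_\infty$ with $|\nu_\infty|\le N(0,1)$. Their Laplace transforms converge at every complex argument.

*Step 4: the support of the limit.* Fix a complex $\xi$ with $\operatorname{Re}\xi>0$, and put $s=\xi/\sqrt{2n}$. Then $\int e^{-\xi x}d\nu=e^{2As}G(1-s)$, and eventually $|1-s|<1$. By (A.3) with $R=1$, the logarithm of its modulus is at most

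$$\operatorname{Re}\big[A(s+s^2/2)+n\log(1-s)\big]=-(n-A)\operatorname{Re}(s+s^2/2)+O(n|s|^3)\to-z'\operatorname{Re}\xi.$$

Hence, for each $\sigma>0$, the Fourier transform of $e^{-\sigma x}\nu_\infty$ is bounded by $e^{-\sigma z'}$. Let $\varphi$ be smooth and compactly supported in $(-\infty,b]$, with $b<z'$. Fourier inversion for $\varphi e^{\sigma x}$ gives

$$\Big|\int\varphi\,d\nu_\infty\Big|\le C_\varphi(1+\sigma)^2e^{\sigma(b-z')}\to0\qquad(\sigma\to\infty).$$

So $\nu_\infty$ is supported in $[z',\infty)$. Therefore $G(1)=\nu(\mathbb R)\to\nu_\infty(\mathbb R)\le\Phi(-z')\le\Phi(-z)$. □

# B What low-degree moments miss

Let $D=\lfloor d/2\rfloor$ and $X=D^{-1/2}\sum_{i\le D}Y_i$. Let $\theta^*$ have its first $D$ coordinates equal to $\tau>0$ and the rest zero, where $D\log\cosh\tau=K$. If $K=o(d)$, then

$$\mathbb E_{\theta^*}X=\sqrt{D(1-e^{-2K/D})}=\sqrt{2K}\,(1+O(K/d)),\qquad X-\mathbb E_{\theta^*}X\Rightarrow N(0,1)\ \text{ under }P_{\theta^*}.\tag{B.1}$$

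### B.1 Polynomials have little mass in the far tail

**Lemma B.1.** *Let $1\le j\le cD$, $a=\sqrt{2j}$ and $\Delta\ge0$. Every real polynomial $p$ of degree at most $j$ satisfies*

$$\mathbb E_0\big[|p(X)|\mathbf 1\{X\ge a+\Delta\}\big]\le\eta\,\mathbb E_0|p(X)|,\qquad\eta=C\sqrt j\,\exp\Big(\frac{Cj^2}D-\frac23\sqrt{2a}\,\Delta^{3/2}\Big).\tag{B.2}$$

*Proof. A bound in the complex plane.* Put $F(x)=p(x)e^{-x^2/2}$ and $F_*=\max_{[-a,a]}|F|$. For complex $x$, write $x=a\cosh\zeta$ with $\operatorname{Re}\zeta\ge0$, and set $w=e^{-\zeta}$. Then

$$F(x)\exp\big(\tfrac j2(\sinh2\zeta-2\zeta)\big)=w^j\,p\big(\tfrac a2(w+w^{-1})\big)\,e^{-j(1+w^2)/2}.$$

The right side is entire in $w$. On $|w|=1$ its modulus is $|F(x)|\le F_*$. The maximum principle therefore gives

$$|F(x)|\le F_*e^{-\psi(x)},\qquad\psi(x)=\tfrac j2\operatorname{Re}(\sinh2\zeta-2\zeta).\tag{B.3}$$

The function $\psi$ is continuous, vanishes on $[-a,a]$, and elsewhere has gradient of norm $|x^2-a^2|^{1/2}$. For real $x\ge a$, it equals $\int_a^x\sqrt{s^2-a^2}\,ds$.

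*Binomial weights.* The values of $X$ have spacing $2/\sqrt D$. At each of them, Stirling's formula gives

$$cD^{-1/2}e^{-x^2/2-x^4/D}\le P_0(X=x)\le CD^{-1/2}e^{-x^2/2}.\tag{B.4}$$

Here we use that the relative entropy of a sign with mean $m=x/\sqrt D$ from a fair sign lies between $m^2/2+m^4/12$ and $m^2/2+m^4/4$. When $m^2>1/2$, the factor $e^{-Dm^4/12}$ absorbs the Stirling prefactor in the upper bound.

*The bulk.* Within complex distance $1/a$ of $[-a,a]$, the gradient of $\psi$ has norm at most $3a$, so $|F|\le e^3F_*$. Cauchy's estimate gives $|F'|\le e^3aF_*$ on $[-a,a]$. Hence $|F|\ge F_*/2$ on a subinterval of length $1/(2e^3a)$. Because $j/D$ is small, this subinterval contains at least $c\sqrt{D/j}$ values of $X$. By (B.4),

$$\mathbb E_0|p(X)|\ge cF_*\,j^{-1/2}e^{-4j^2/D}.$$

*The tail.* For $x\ge b:=a+\Delta$, the integral formula gives $\psi(x)\ge\psi(b)+(x-b)^2/2$ and $\psi(b)\ge\frac23\sqrt{2a}\,\Delta^{3/2}$. By (B.3) and (B.4), the left side of (B.2) is at most $CF_*e^{-\psi(b)}$. Comparing with the bulk bound completes the proof. □

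### B.2 Two hidden utilities

**Lemma B.2.** *Suppose $|\mathbb E_0[\varphi(X)p(X)]|\le\eta\,\mathbb E_0|p(X)|$ for every polynomial $p$ of degree at most $j$. Then some function $r(X)$ with $|r|\le\eta$ satisfies $\varphi(X)-r(X)\perp\mathcal P_j$.*

*Proof.* By Hahn–Banach, the functional $p\mapsto\mathbb E_0[\varphi(X)p(X)]$ extends to all functions of $X$ with $L^1$-dual norm at most $\eta$. Let $r$ represent the extension. By Minsky–Papert symmetrization, $\mathbb E_0[h\mid X]$ is a polynomial of degree at most $j$ in $X$ for every $h\in\mathcal P_j$. Hence $\varphi-r$ is orthogonal to $h$. □

Apply Lemmas B.1 and B.2 to $\varphi(x)=\mathbf 1\{x\ge a+\Delta\}$, and define

$$U_\pm=\frac{\varphi(\pm X)-r(\pm X)+\eta}{1+2\eta}.\tag{B.5}$$

These utilities lie in $[0,1]$, and $|U_\pm-\varphi(\pm X)|\le2\eta$. Their difference has Fourier support in degrees $j+1,\dots,D$.

Under $P_0$ and $P_{-\theta^*}$, Hoeffding's inequality bounds the probability of $X\ge a$ by $e^{-j}$. Suppose $j\to\infty$, $\eta\to0$ and $P_{\theta^*}(X\ge a+\Delta)\to v$. Then

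$$\big(J_U(\theta^*),J_U(-\theta^*),J_U(0)\big)\to(v,0,0)\ \text{ for }U_+,\qquad\to(0,v,0)\ \text{ for }U_-.\tag{B.6}$$

# C From low-degree moments to arbitrary reports

Write $\mathsf W_k(f)=\sum_{|S|=k}\hat f(S)^2$, and let $T_\rho$ multiply Fourier coefficients of degree $k$ by $\rho^k$. Bonami's inequality states that $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ for $0\le\rho\le1$ (O'Donnell, 2014, Chapter 9). Consequently, for $B\ge1$,

$$\|f\|_1\le1,\ \ |f|\le B\quad\Longrightarrow\quad\|T_\rho f\|_2\le B^{\rho^2},\quad\|f\|_2\le B^{1/2}.\tag{C.1}$$

Random signs make distinct Fourier coefficients of $u_g$ uncorrelated, and a random permutation equalizes their second moments within each degree. Thus

$$\mathbb E_g\langle f,u_g\rangle^2=\sum_k\mathsf W_k(f)\,\mathsf W_k(u)\Big/\binom dk.\tag{C.2}$$

Summing over an orthonormal basis shows that any orthogonal projection $\Pi$ of rank at most $q$ satisfies

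$$\mathbb E_g\|\Pi u_g\|_2^2\le q\max_k\mathsf W_k(u)\Big/\binom dk.\tag{C.3}$$

**Lemma C.1** (Transfer). *Suppose $\lambda\ge15$ and $\dim\mathcal H\le Q(d,n)$. Let $U_\pm$ be utilities whose difference has Fourier support in degrees $n,\dots,d-4n$. For each $g$ there are utilities $U^g_+,U^g_-$ with equal $\mathcal H$-reports such that, for every function $f$,*

$$\mathbb E_g\big|\langle U^g_\pm,f_g\rangle-\langle U_\pm,f\rangle\big|\le4\lambda^{-1/2}\|f\|_1.\tag{C.4}$$

*Proof. Step 1: remove the set where the report is concentrated.* Let $q=\dim\mathcal H$. By Auerbach's lemma, $(\mathcal H,\|\cdot\|_1)$ has a basis $h_1,\dots,h_q$ of unit vectors whose coordinate functionals have norm one. Every $h\in\mathcal H$ with $\|h\|_1\le1$ then satisfies $|h|\le\sum_k|h_k|$ pointwise.

Put $B=(d/n)^{2n}$ and $E=\{\sum_k|h_k|\le B\}$. Since $q\le(d/n)^n$, Markov's inequality gives $P_0(E^c)\le q/B\le n/d$. The set $E$ does not depend on $g$.

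*Step 2: the rest of the report barely detects a random image.* Put $u=U_+-U_-$, so that $\|u\|_2\le1$, and define

$$\beta(g)=\sup\{|\langle h\mathbf 1_E,u_g\rangle|:\ h\in\mathcal H,\ \|h\|_1\le1\}.$$

Split $u=u'+u''$, where $u'$ contains the degrees at most $4n$. Take $\rho^2=1/(2\lambda)$, so that $B^{\rho^2}=e^n$. Let $\Pi_1$ and $\Pi_2$ project onto $T_\rho(\mathbf 1_E\mathcal H)$ and $\mathbf 1_E\mathcal H$. We have

$$\langle h\mathbf 1_E,u_g\rangle=\langle T_\rho(h\mathbf 1_E),T_\rho^{-1}u'_g\rangle+\langle h\mathbf 1_E,u''_g\rangle.$$

By (C.1) and Cauchy–Schwarz,

$$\beta(g)\le e^n\|\Pi_1T_\rho^{-1}u'_g\|_2+B^{1/2}\|\Pi_2u''_g\|_2.$$

The operator $T_\rho$ commutes with $g$. Apply (C.3), using $\binom dk\ge(d/k)^k$, and $\binom dk\ge\binom d{4n}$ for $4n\le k\le d-4n$:

$$\mathbb E_g\beta\le e^n\Big[q\max_{n\le k\le4n}\Big(\frac{2\lambda k}d\Big)^k\Big]^{1/2}+\Big[Bq\Big(\frac{4n}d\Big)^{4n}\Big]^{1/2}.$$

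The maximum occurs at $k=n$, because $2\lambda k/d\le8\lambda e^{-\lambda}<1/e$ throughout the range. By (4),

$$\mathbb E_g\beta+P_0(E^c)\le(2e^2/\lambda)^{n/2}+(256e^{-\lambda})^{n/2}+e^{-\lambda}\le4\lambda^{-1/2}.\tag{C.5}$$

*Step 3: make the reports exactly equal.* Fix $g$ and write $\beta=\beta(g)$. By Hahn–Banach, some function $r$ with $|r|\le\beta$ satisfies $\mathbf 1_Eu_g-r\perp\mathcal H$. Let $r^+,r^-$ be its positive and negative parts, and define

$$U_+^g=\frac{\mathbf 1_E(U_+)_g+r^-}{1+\beta},\qquad U_-^g=\frac{\mathbf 1_E(U_-)_g+r^+}{1+\beta}.$$

Both lie in $[0,1]$, and their difference is orthogonal to $\mathcal H$. Moreover, $|U_\pm^g-(U_\pm)_g|\le\beta+\mathbf 1_{E^c}$.

Finally, $\langle(U_\pm)_g,f_g\rangle=\langle U_\pm,f\rangle$, and $\mathbb E_g|f_g(y)|=\|f\|_1$ for every $y$. The left side of (C.4) is therefore at most $(\mathbb E_g\beta+P_0(E^c))\|f\|_1$. Apply (C.5). □

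*Proof of Proposition 1.* Take a witness $u$ for $\operatorname{dist}(f,\mathcal P_{n-1})$, and average it over the coordinates on which $f$ does not depend. It remains a witness and now has degree at most $d-4n$. Apply Lemma C.1 to $U_\pm=(1\pm u)/2$. The difference $U_+^g-U_-^g$ is feasible in (3) for $\operatorname{dist}(f_g,\mathcal H)$. Using (C.4) for both signs proves the claim. □

# D Proofs of the main statements

### D.1 Proof of Theorem 1

*Upper bounds.* For (i), fix $\gamma>0$ and report $\mathcal P_j$ with $j=\lceil(1+\gamma)K\rceil$. Lemmas 1 and A.1(a) give regret $o(1)$. Also $\log\dim\mathcal P_j\le(1+\gamma+o(1))K\log(d/K)$.

For (ii), take $j=\lfloor\log q/\log d\rfloor$. Once $j\ge3$, we have $\dim\mathcal P_j\le d^j\le q$. Lemmas 1 and A.1(b) give regret at most $\Phi(-z)+o(1)$.

*Parameters for the lower bound in (i).* Fix $\gamma\in(0,1)$ and suppose $\log q\le(1-\gamma)K\log(d/K)$. Take

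$$j=\lfloor(1-\gamma/2)K\rfloor,\qquad n=j+1,\qquad\Delta=(\sqrt{2K}-\sqrt{2j})/2.$$

Then $\log Q(d,n)=(1-\gamma/2+o(1))K\log(d/K)$, so eventually $q\le Q(d,n)$. In (B.2), $\sqrt{2a}\,\Delta^{3/2}$ has order $K$, while $j^2/D=o(K)$. Hence $\eta\to0$. By (B.1), (B.6) holds with $v=1$.

*Parameters for the lower bound in (ii).* Take

$$n=\Big\lceil\frac{\log q}{\log d-4\log\log d}\Big\rceil,\qquad j=n-1,\qquad\Delta=j^{-1/12}.$$

The growth condition on $K$ gives $n=K+(z+o(1))\sqrt{2K}$ and, eventually, $n\le\log^2d$. Thus $Q(d,n)\ge(d/\log^4d)^n\ge q$. Here $\sqrt{2a}\,\Delta^{3/2}$ has order $j^{1/8}$ and $j^2/D\to0$, so $\eta\to0$. Also $a+\Delta=\sqrt{2K}+z+o(1)$ and $\mathbb E_{\theta^*}X=\sqrt{2K}+o(1)$. Hence (B.6) holds with $v=\Phi(-z)$.

*Transfer.* In either case, $\lambda\to\infty$ and eventually $D\le d-4n$. Given any $\mathcal H$ of dimension at most $q$, apply Lemma C.1 to the utilities (B.5). Sum (C.4) over both signs and $f\in\{L_{\theta^*},L_{-\theta^*},1\}$. Some $g$ makes all six errors at most $24\lambda^{-1/2}$.

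Since $(L_\theta)_g=L_{g\theta}$, the utilities $U_\pm^g$ satisfy (B.6) on the menu $\{g\theta^*,-g\theta^*,0\}\subset\Theta_K$. Their reports are equal, so a selector makes the same choice in both worlds. Its regret is at least $v-o(1)$ in one of them, uniformly in $\mathcal H$. In (i), let $\gamma\downarrow0$ in both bounds. □

*Approximate reports.* Suppose each of the $q$ Fourier coefficients in $\mathcal P_j$ is reported within $\varepsilon$. Two compatible utilities differ by a function whose part of degree at most $j$ is bounded by $2q\varepsilon$. Their values at $\theta$ therefore differ by at most $(1+2q\varepsilon)\operatorname{dist}(L_\theta,\mathcal P_j)+2q\varepsilon$. The midpoint rule retains both upper bounds when $q\varepsilon\to0$.

### D.2 Proof of Theorem 2

*The prompt pool.* For each $i\le d$ and $\sigma\in\{-1,1\}$, include two prompts. The easy prompt $(i,\sigma)$ accepts when $Y_i=\sigma$. The hard prompt $(i,\sigma)$ accepts when $Y_i=\sigma$ and $W=1$. At $\theta=0$, their pass rates are $1/2$ and $1/16$, with gradients $\sigma e_i/2$ and $\sigma e_i/16$.

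*The gradients.* A prompt with pass rate $p$ contributes expected group gradient $\alpha(p)\nabla p$ (Anonymous, 2027, Eqs. A.10–A.13), where

$$\alpha_{M,m}(p)=1-\frac1m,\qquad\alpha_{S,m}(p)=(m-1)\,\mathbb E\big[(Z+1)^{-1/2}(m-1-Z)^{-1/2}\big],\quad Z\sim\mathrm{Bin}(m-2,p).$$

For $m\ge4$, the second coefficient is a Bernstein polynomial of a symmetric, strictly convex sequence. It therefore has a unique minimum at $p=1/2$. Fix $\omega$ with

$$1<\omega<\min_{m\in\{4,8,16\}}\alpha_{S,m}(1/16)/\alpha_{S,m}(1/2).$$

Take $g$ and $U_\pm^g$ from the lower bound for Theorem 1(i). Write $g\theta^*=\tau s$, with $s\in\{-1,0,1\}^d$. For each $i$ with $s_i\ne0$, give weight $\omega$ to the easy prompt $(i,s_i)$ and weight $8$ to the hard prompt $(i,-s_i)$. Normalize the weights. The expected gradient is a positive multiple of

$$\big(\omega\,\alpha(1/2)-\alpha(1/16)\big)\,s.$$

The scalar is positive for each mean-centered configuration and negative for each standardized one. Every prompt has the KL in (1), so calibration gives $\theta_{M,m}=g\theta^*$ and $\theta_{S,m}=-g\theta^*$.

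*Binary utilities.* For each sign, consider all utilities in $[0,1]^\Omega$ with the same $q$ moments and the same three values as $U_\pm^g$. A vertex of this nonempty polytope has at most $q+3$ fractional coordinates. Round them. Each moment changes by at most $(q+3)2^{-d}$.

For every $\theta\in\Theta_K$,

$$\|L_\theta\|_2^2=\prod_i(1+\tanh^2\theta_i)\le\prod_i\cosh^2\theta_i\le e^{2K}.\tag{D.1}$$

Hence each value changes by at most $e^K\sqrt{(q+3)2^{-d}}$. Since $K$ and $\log q$ are both $o(d)$, the rounded utilities have all the stated properties. □

### D.3 Proof of Theorem 3

*Freeing coordinates.* Let $\theta,\vartheta\in\Theta_K$ and $\ell=o(d)$. In both vectors, set to zero the $\ell$ coordinates with the smallest values of $\log\cosh\theta_i+\log\cosh\vartheta_i$. The KL from each new law to the original is at most $2K\ell/d$. By Pinsker's inequality, each likelihood ratio moves by at most $2\sqrt{K\ell/d}$ in $L^1$.

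By Lemma 1, we can therefore choose a pair in $\Theta_K$ whose contrast $f=L_\theta-L_\vartheta$ depends on at most $d-\ell$ coordinates and satisfies

$$\tfrac12\operatorname{dist}(f,\mathcal P_{n-1})\ge\mathcal R_2(\mathcal P_{n-1},K)-o(1).\tag{D.2}$$

*Part (i).* Take $\ell=4n$ and apply Proposition 1. We have $\|f\|_1\le2$, and each $f_g$ is the contrast of a pair in $\Theta_K$. Lemma 1 and (D.2) give the result.

*Part (ii).* Let the partition have $q$ cells, and put $b=\lceil\log(qd)\rceil=o(d)$. Use (D.2) with $n=1$ and $\ell=2b$. After averaging over the free coordinates, a witness $u$ has Fourier support in degrees $1,\dots,d-2b$.

Cells of mass below $e^{-b}$ have total mass at most $1/d$. For any other cell, its normalized indicator $h$ has $\|h\|_1=1$ and $h\le e^b$. For $1\le k\le2b$, (C.1) with $\rho^2=k/(2b)$ gives $\mathsf W_k(h)\le(2eb/k)^k$. For every $k$, $\mathsf W_k(h)\le e^b$. By (C.2),

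$$\mathbb E_g\langle h,u_g\rangle^2\le\max\Big\{\max_{1\le k\le2b}(2eb/d)^k,\ e^b(2b/d)^{2b}\Big\}=o(1).$$

Averaging over cells, some $g$ makes the cellwise mean $\mu$ of $u_g$ satisfy $\|\mu\|_2=o(1)$. The function $\tilde u=(u_g-\mu)/(1+|\mu|)$ is bounded by one and has mean zero in every cell. It also satisfies $|\tilde u-u_g|\le2|\mu|$. By (3) and (D.1),

$$\operatorname{dist}(f_g,\mathcal H)\ge\langle\tilde u,f_g\rangle\ge\langle u,f\rangle-4e^K\|\mu\|_2.$$

With (D.2), this proves the first inequality. For the second, use the pair $\pm\theta^*$, the feasible function $\operatorname{sign}(X)$ with $\operatorname{sign}(0)=0$, and (B.1).

*Part (iii).* The upper bound follows from Lemmas 1 and A.1(a) and $n!\le e\sqrt n\,(n/e)^n$.

For the lower bound, let $H_n$ be the Hermite polynomial for the weight $e^{-x^2}$, with leading coefficient $2^n$. Put

$$\varphi(x)=H_n(x)e^{-x^2/2}/\sqrt{2^nn!}.$$

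Indritz (1961) proves $|\varphi|\le1$ on $\mathbb R$. Under $N(0,1)$, this function is orthogonal to polynomials of degree below $n$. The identity $\int H_n(x)e^{-(x-y)^2}dx=\sqrt\pi\,(2y)^n$ shows that its mean under $N(\sqrt{2K},1)$ is $\sqrt{\mathrm{Poi}_K(n)/2}$.

By the central limit theorem, $\mathbb E_0[\varphi(X)X^k]\to0$ for $k<n$. Since $X$ has bounded moments of each order, $\mathbb E_0|p(X)|$ converges to its Gaussian counterpart uniformly over polynomials of degree below $n$ with unit coefficient vector. That limit is bounded away from zero. Lemma B.2 therefore applies with $j=n-1$ and some $\eta\to0$.

The function $u=(\varphi(X)-r(X))/(1+\eta)$ is then feasible in (3). By (B.1), $\langle u,L_{\theta^*}-1\rangle\to\sqrt{\mathrm{Poi}_K(n)/2}$. Lemma 1 for the pair $\{\theta^*,0\}$ completes the proof. □

### D.4 Proof of Proposition 2

Select the candidate maximizing $\widehat J(\theta)=N^{-1}\sum_{k\le N}U(Y^{(k)})\min\{L_\theta(Y^{(k)}),B\}$.

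*Truncation.* By (A.1) and (A.2), $\log\mathbb E_\theta e^{s(\theta\cdot Y-2A)}\le Ks^2$ for real $s$, and $\log L_\theta\le\theta\cdot Y-2A+K$. Chernoff's bound gives $P_\theta(L_\theta>B)\le t/4$. Thus $0\le J_U(\theta)-\mathbb E\widehat J(\theta)\le t/4$.

*Uniform deviation.* The sets $S_{\theta,x}=\{U=1,\ L_\theta>x\}$ intersect one fixed set with halfspaces, so their VC dimension is at most $d+1$. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1) with Sauer's lemma. With probability at least $1-\delta$, all these sets satisfy

$$|\widehat P(S)-P_0(S)|\le\sqrt{\varepsilon P_0(S)}+\varepsilon,\qquad\varepsilon=\frac{C[d\log(2+N/d)+\log(1/\delta)]}N,$$

where $\widehat P$ is the empirical law. Integrate over $x\in[0,B]$. Since $\int_0^BP_0(S_{\theta,x})\,dx\le1$, Cauchy–Schwarz gives $|\widehat J(\theta)-\mathbb E\widehat J(\theta)|\le\sqrt{B\varepsilon}+B\varepsilon$ for every $\theta$.

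The stated sample size ensures $B\varepsilon\le t^2/16$. On every menu, the regret is then at most $t/4+2(t/4+t^2/16)\le t$. □
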